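# How many target-aligned eigenfunctions can feature learning create?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lobo, Loureiro, Tran-Thanh and Liu (2026) model a large gradient step on a two-layer network by a spiked Gaussian weight law. For ReLU they show that the spike amplifies kernel eigenvalues aligned with the target. We find the limit of this amplification. Count the target-aligned eigenvalues that exceed $e^{-H}$ times the trace, where $1\ll H\ll d$. For every weight law, however it was trained, the count is at most $(1+o(1))H^2/(3\pi^2)$, and a heavy-tailed rank-one spike attains this ceiling. The best centered Gaussian law reaches exactly four fifths of it, and the best spiked Gaussian exactly one half. The kernel of Lobo et al. has at most $(1+o(1))H\log H/\pi^2$ such eigenvalues at any step size. We also show that the worst-case error of networks of norm $R$ on a class of even Lipschitz links is $(1+o(1))\,\pi/(4\log R)$.

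## 1 Introduction

A two-layer network whose first-layer weights have law $\mu$ induces the kernel
$$k_\mu(x,x')=\mathbb E_{z\sim\mu}[\sigma(\langle z,x\rangle)\,\sigma(\langle z,x'\rangle)].$$
Training moves $\mu$, and so changes the functions that the second layer can fit. For a single-index target $g(\langle w^*,x\rangle)$ with Gaussian inputs, Lobo et al. (2026) model the first gradient step by the kernel $k_1$ of the law
$$N(0,\Gamma/d),\qquad \Gamma=AI_d+Bw^*w^{*\top}.$$
For ReLU they compute how the spike raises the linear and top eigenvalues. They leave open the higher-order effects, particularly at step size $\eta=\Theta(d)$. They also suggest that a well-chosen weight law could replace early training.

One might expect a larger step, a better covariance or longer training to lift any desired number of target-aligned modes. This leads to our question:

> *How much of the target-aligned spectrum can any change of the first layer amplify, and how close does one gradient step come?*

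We answer it with sharp constants for their architecture, ReLU without biases.

**1. A ceiling for all weight laws, and a law attaining it.** In Section 3 we prove that at most $(1+o(1))H^2/(3\pi^2)$ aligned eigenvalues exceed $e^{-H}$ times the trace (Theorem 3.1). Equivalently, the $n$-th one is at most $e^{-(\pi+o(1))\sqrt{3n}}$ times the trace, for $1\ll n\ll d^2$. A rank-one update with a heavy-tailed amplitude attains the bound (Theorem 3.2).

**2. The exact cost of Gaussian weights.** In Section 4 we compute the count as a function of the spike strength, and then optimize over all covariances (Theorems 4.1 and 4.2).

| Weight laws | Largest count, to leading order |
|---|---|
| the kernel $k_1$, at any step size | $H\log H/\pi^2$ |
| spiked Gaussians | $H^2/(6\pi^2)$ |
| centered Gaussians | $4H^2/(15\pi^2)$ |
| all laws | $H^2/(3\pi^2)$ |

**3. A sharp barrier for Lipschitz links.** In Section 5 we show that networks of norm $R$ have worst-case error $(1+o(1))\pi/(4\log R)$, even when the first layer depends on the whole target (Theorem 5.1). For this task a strong Gaussian spike is already optimal.

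### 1.1 Related works

The rank-one description of the first step is due to Ba et al. (2022). Moniri et al. (2024) show that the feature matrix gains finitely many polynomial spikes, whose number grows with the exponent of the step size. Cui et al. (2024) and Dandi et al. (2024) treat $\eta=\Theta(d)$. The latter show that expressivity depends on the variety of second-layer values, an idea that Theorem 3.2 takes to its extreme. Moniri and Hassani (2026) analyze a second step. Kernel spectra under anisotropic inputs are studied by Ghorbani et al. (2020), Wortsman and Loureiro (2025) and Karkada et al. (2025).

Each of these works concerns a particular family of kernels. The lower bounds of Yehudai and Shamir (2019) cover general features, but only features chosen without knowing the target. To our knowledge, no sharp bound valid for every target-dependent weight law was known.

Our tools are classical. Root-exponential rates from geometrically spaced zeros go back to Newman (1964), with sharp constants in Ganelius (1976). Fisher and Micchelli (1980) relate widths to Blaschke products. Widom (1966) and Beckermann and Townsend (2017) give related spectral estimates for Hankel and Cauchy matrices. Section 5 uses the Mellin analysis of dilation kernels of McWhirter and Pike (1978). Its logarithmic rate has the same origin as in supersmooth deconvolution (Fan, 1991).

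## 2 Problem Setting and Preliminaries

Let $\sigma(t)=\max(0,t)$, $x\sim N(0,I_d)$ and $\|w^*\|=1$. Write $x=(x_1,x_\perp)$ with $x_1=\langle w^*,x\rangle$, and likewise for weights.

A *weight law* is a probability measure $\mu$ on $\mathbb R^d$ with $0<\mathbb E\|z\|^2<\infty$. The empirical law of a finite network is an example. The integral operator $T_\mu$ of $k_\mu$ has trace $\frac12\mathbb E\|z\|^2$. The RKHS $\mathcal H_\mu$ consists of the functions $\mathbb E[c(z)\sigma(\langle z,\cdot\rangle)]$, normed by the least possible $\|c\|_{L^2(\mu)}$.

**Definition 2.1.** A function is *target-aligned* if it depends only on $x_1$ and $\|x\|$. Let $\Pi$ be the orthogonal projection onto such functions. We write $\mathcal N_\mu(H)$ for the number of eigenvalues of $\Pi T_\mu\Pi$ larger than $e^{-H}\operatorname{Tr}T_\mu$.

The linear, radial and quadratic modes that Lobo et al. find to be amplified or mixed are all target-aligned. If $\mu$ is invariant under the orthogonal maps fixing $w^*$, then $\Pi$ commutes with $T_\mu$, and $\mathcal N_\mu$ counts eigenfunctions of $T_\mu$ itself. This is the case for $k_1$. It is also the case for the law of a neuron after any number of gradient steps, averaged over the data and an isotropic initialization.

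**Assumption 2.2.** We let $d\to\infty$ and $H\to\infty$ with $H=o(d)$. The weight law may depend on both.

This includes every polynomial threshold $e^{-H}=d^{-p}$. Some restriction on $H$ is needed, because in fixed dimension the ReLU spectrum decays only polynomially (Bach, 2017).

**Notation.** $Z$ is a standard normal variable. Unlabelled norms of functions are Gaussian $L^2$ norms. The constants $c,C>0$ do not depend on $d$ or $H$, and $\asymp$ means equality up to such constants.

## 3 Feature learning as a distribution over scales

### 3.1 The ceiling

**Theorem 3.1.** *Under Assumption 2.2,*
$$\sup_\mu\mathcal N_\mu(H)=(1+o(1))\,\frac{H^2}{3\pi^2},$$
*where the supremum is over all weight laws.*

The lower bound comes from the following example. Fix a symmetric variable $\xi$ of variance one whose density is at least $c(1+|s|)^{-3}\log^{-2}(e+|s|)$.

**Theorem 3.2.** *Let $\mu$ be the law of $\sqrt{A/d}\,w+\sqrt{B/d}\,\xi w^*$, where $w\sim N(0,I_d)$ is independent of $\xi$. Suppose $\gamma:=B/(Ad)\in[e^{-H},1]$. Under Assumption 2.2,*
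$$\mathcal N_\mu(H)\ge\frac{(H-\log(1/\gamma))^2}{3\pi^2}-o(H^2).$$

Both proofs are in Appendix C.2.

**Remark.** This law is a rank-one update in the exact direction $w^*$, with a heavy-tailed second-layer initialization in place of a Gaussian one. Its covariance is $\Gamma/d$. It attains the ceiling whenever $\log(1/\gamma)=o(H)$. By Theorem 4.1, the Gaussian law with the same covariance has a count of only $O(H\log H)$.

### 3.2 A counting principle

Give each neuron the *scale*
$$u(z)=\log\big(1+2z_1^2/\|z_\perp\|^2\big)\in[0,\infty].$$
A neuron of scale $u$ makes an angle of order $e^{-u/2}$ with $\pm w^*$. Let $\nu$ be the law of $u(z)$ under the tilted measure $\|z\|^2d\mu/\mathbb E\|z\|^2$. All our counts follow from the next statement, proved in Appendix C.1.

**Proposition 3.3.** *Under Assumption 2.2, let $\ell\to\infty$ with $\ell=O(H)$, and let $P:[0,\ell]\to[0,H]$ be $2$-Lipschitz.*

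*(a) If $\int_{[0,\ell]}e^{-3u/2-P(u)}d\nu\le e^{-H+o(H)}$ and $\int_{(\ell,\infty)}e^{-3u/2}d\nu\le e^{-2H}$, then*
$$\mathcal N_\mu(H)\le\frac1{\pi^2}\int_0^\ell P+o(H\ell).$$

*(b) If $\nu$ has a density $p$ with $e^{-3u/2-P(u)}p(u)\ge e^{-H-o(H)}$ uniformly on $(0,\ell]$, then*
$$\mathcal N_\mu(H)\ge\frac1{\pi^2}\int_0^\ell P-o(H\ell).$$

**Remark.** The count is thus an area divided by $\pi^2$. The ceiling corresponds to the triangle under the line $H-3u/2$. To fill that triangle, a law must put non-negligible mass at every scale up to $2H/3$.

## 4 Feature learning as a Gaussian change of covariance

### 4.1 Spiked covariances

**Theorem 4.1.** *Let $\mu=N(0,\Gamma/d)$ with $A>0$ and $B\ge0$, and put $\kappa=(A+B)/(Ad)$. Under Assumption 2.2 the following hold.*

*(i) If $\kappa H\to\infty$ and $\frac32\log(1+\kappa)\le H$, then*
$$\mathcal N_\mu(H)=\frac1{\pi^2}\Big(H-\tfrac32\log(1+\kappa)+o(H)\Big)\log(\kappa H).$$

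*(ii) If $\kappa=O(1)$, then $\mathcal N_\mu(H)\le(1+o(1))H\log H/\pi^2$.*

*(iii) The supremum of $\mathcal N_\mu(H)$ over $A,B$ is $(1+o(1))H^2/(6\pi^2)$. This value is reached at $\kappa=e^{H/3}$.*

The proof is in Appendix C.3. A spiked Gaussian fills a rectangle inside the triangle of Section 3, and the largest such rectangle has half its area.

**Remark.** Lobo et al. have $A=1+\Theta(\eta^2/d^2)$ and $B=\Theta(\eta^2/d)$. Hence $\kappa=O(1)$, and (ii) applies to $k_1$ at every step size. In their open regime $\eta=\Theta(d)$, part (i) shows that (ii) is an equality.

**Remark.** Conditionally on the training batch, their rank-one update is exactly a spiked Gaussian along $\sum_iy_ix_i$, with $\kappa\asymp\eta^2/d^2$. Theorem 4.1 applies along that direction. At threshold $d^{-p}$, the best step size in this model is $\eta=d^{1+p/6+o(1)}$, and larger exponents lose modes.

### 4.2 Arbitrary covariances

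A centered Gaussian weight law amounts to a linear transformation of the input. No such transformation reaches the ceiling.

**Theorem 4.2.** *Under Assumption 2.2,*
$$\sup_{\Sigma\succeq0,\ \Sigma\ne0}\mathcal N_{N(0,\Sigma)}(H)=(1+o(1))\,\frac{4H^2}{15\pi^2}.$$
*This value is reached by a covariance of rank two.*

The proof is in Appendix C.4.

## 5 Example under Lipschitz links

Lobo et al. assume a bounded Lipschitz link. The odd part of a bias-free ReLU network is linear (see Basri et al., 2019), so the question is how well even links can be fitted. Fix $L\ge2$ and let
$$\mathcal G=\{g\text{ even}:\ |g|\le L,\ \operatorname{Lip}(g)\le L,\ \mathbb E[Z^2g'(Z)^2]\le1\}.$$
This class contains every even $1$-Lipschitz link bounded by $L$.

The Barron norm $\|f\|_{\mathcal B}$ is the infimum of $\int\|z\|\,d|\alpha|$ over signed measures $\alpha$ with $f=\int\sigma(\langle z,\cdot\rangle)\,d\alpha$. By Cauchy–Schwarz, $\|f\|_{\mathcal B}\le\|f\|_{\mathcal H_\mu}$ whenever $\mathbb E\|z\|^2=1$.

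**Theorem 5.1.** *Let $R\to\infty$.*

*(a) There is $g\in\mathcal G$, depending only on $R$, such that in every dimension $d\ge2$,*
$$\inf_{\|f\|_{\mathcal B}\le R}\|f-g(x_1)\|\ge\frac{\pi-o(1)}{4\log R}.$$

*(b) Fix $\theta\in(0,4/3)$ and suppose $\log R=o(\sqrt d)$. Let $\mu$ be the spiked Gaussian with $\kappa=R^\theta$ and $\mathbb E\|z\|^2=1$. Then*
$$\sup_{g\in\mathcal G}\ \inf_{\|f\|_{\mathcal H_\mu}\le R}\|f-g(x_1)\|\le\frac{\pi+o(1)}{(4-3\theta)\log R}.$$

The proof is in Appendix C.5. Letting $\theta\to0$ shows that the constant $\pi/4$ is exact for $\log R=o(\sqrt d)$.

**Remark.** Consider ridge regression on $N$ samples with penalty $\lambda\|a\|^2$, as in the second stage of Lobo et al. Let $W$ be any first layer of width $m$. Comparison with $a=0$ gives $\lambda\|\hat a\|^2\le\|y\|^2$, so the predictor has Barron norm at most $\|y\|\|W\|_F/\sqrt{m\lambda}$. Suppose that $\|W\|_F^2=O(m)$ and $\lambda\ge c$. Then this norm is at most $\sqrt N\log N$ with probability tending to one. By (a), the worst-case excess risk is at least
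$$(1-o(1))\,\frac{\pi^2}{4\log^2N},$$
however $W$ was obtained.

## 6 Conclusion

The selective amplification found by Lobo et al. has a sharp limit that no training of the first layer can pass. One rank-one update can reach it, while Gaussian laws cannot. Two restrictions on the scope should be kept in mind. Our extremal laws use the exact direction $w^*$ and infinite width. The barriers concern networks without biases, since with biases Lipschitz links are approximated at polynomial rates (Bach, 2017). It remains open whether prolonged gradient descent spreads its neurons over enough scales to approach the ceiling.

## A Properties of the Aligned Features

### A.1 Reduction to a curve

The coefficient $s_n$ of $|t|/2$ on the normalized Hermite polynomial of degree $2n$ satisfies
$$s_n^2=\frac{4^{-n}\binom{2n}{n}}{2\pi(2n-1)^2}\asymp(n+1)^{-5/2},\qquad\sum_ns_n^2=\frac14.$$
Put $y=z_1^2/\|z\|^2=\tanh(u/2)$. The projection $\Pi$ averages over the orthogonal maps fixing $w^*$. Since $\sigma(t)=t/2+|t|/2$,
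$$\Pi\,\sigma(\langle z,\cdot\rangle)=\tfrac12z_1x_1+\|z\|\,\Phi_y,$$
where $\Phi_y$ is an even function that depends on $z$ only through $y$.

For unit vectors, $\frac14\mathbb E|\langle z,x\rangle\langle z',x\rangle|=\sum_ns_n^2\langle z,z'\rangle^{2n}$. Let $U$ be one coordinate of a uniform point of $\mathbb S^{d-2}$. Averaging gives
$$\langle\Phi_y,\Phi_{y'}\rangle=\sum_ns_n^2\,\mathbb E\Big(\sqrt{yy'}+U\sqrt{(1-y)(1-y')}\Big)^{2n}.$$
After expanding the power, we may identify $\Phi_y$ isometrically with the sequence
$$\Phi_y=\Big(s_n\tbinom{2n}{2j}^{1/2}q_j^{1/2}\,y^{n-j}(1-y)^j\Big)_{0\le j\le n},\qquad q_j=\mathbb EU^{2j}=\prod_{i<j}\frac{2i+1}{2i+d-1}.\tag{1}$$

The compression of $\Pi T_\mu\Pi/\operatorname{Tr}T_\mu$ to even functions is
$$M=2\int\Phi_y\otimes\Phi_y\,d\nu(u).$$
Write $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ for its eigenvalues. The only odd direction involved is $x_1$. By interlacing, $\mathcal N_\mu(H)$ differs from $\#\{j:\lambda_j(M)>e^{-H}\}$ by at most one.

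### A.2 The scale density of a spiked Gaussian

Let $2\le D\le d$, $w\sim N(0,I_D)$ and $z=(\sqrt{\kappa D}\,w_1,w_2,\dots,w_D,0,\dots,0)$. For $D=d$ this is the law in Theorem 4.1, up to a scalar factor that does not affect $\nu$.

The ratio $Q=w_1^2/\|w_\perp\|^2$ is independent of $\|w\|$. It has density $c_DQ^{-1/2}(1+Q)^{-D/2}$ with $c_D\asymp\sqrt D$. Moreover,
$$\mathbb E[\|z\|^2\mid Q]=D\,\frac{1+\kappa DQ}{1+Q},\qquad\mathbb E\|z\|^2\asymp D(1+\kappa),\qquad e^u=1+2\kappa DQ.$$
Changing variables gives, with absolute constants,
$$e^{-3u/2}p(u)\asymp\frac{(1-e^{-u})^{-1/2}}{\sqrt\kappa\,(1+\kappa)}\Big(1+\frac{e^u-1}{2\kappa D}\Big)^{-D/2-1}.\tag{2}$$

## B Technical Lemmas and their proofs

Define
$$\omega(t)=-\log\tanh^2(t/2)=4\sum_{k\ge1\text{ odd}}\frac{e^{-k|t|}}k.$$
This function is even, decreases in $|t|$, and satisfies $\int_{\mathbb R}\omega=\pi^2$.

### B.1 Approximating the curve by a subspace

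**Lemma B.1.** *Under Assumption 2.2 there are numbers $a\to1$ such that the following holds for large $d$. For every finite $\mathcal U\subset\mathbb R$ there is a subspace $E\ni\Phi_1$ of dimension at most $|\mathcal U|+1$ such that, for each $u\ge0$ and some $t\in[u,u+1]$,*
$$\operatorname{dist}(\Phi_{\tanh(u/2)},E)^2\le C\exp\Big(-\frac{3u}2-\sum_{v\in\mathcal U}\omega\Big(\frac{t-v}a\Big)\Big)+e^{-2H}.$$

*Proof.* **Truncation.** Put $J=\lceil H\rceil$ and $\delta^2=2J/(d-1)\to0$. Then $q_j\le\delta^{2j}$ for $j\le J$, and $q_j\le\delta^{2J}\le e^{-2H}$ for $j>J$. Let $\Psi_y$ keep only the coordinates $j\le J$ of (1). By the binomial theorem,
$$\|\Phi_y-\Psi_y\|^2\le e^{-2H}/4\qquad(0\le y\le1).$$

**Analytic continuation.** On $\Omega=\{y\in\mathbb C:|y|+\delta|1-y|<1\}$ we have
$$\|\Psi_y-\Phi_1\|^2\le\sum_ns_n^2\Big[|1-y^n|^2+\sum_{j\ge1}\tbinom{2n}{2j}|y|^{2n-2j}(\delta|1-y|)^{2j}\Big].$$
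The inner sum is at most one. It is also half a second difference of $r^{2n}$ within $[-1,1]$, with step $\delta|1-y|$, so it is at most $2n^2|1-y|^2$. The bracket is therefore at most $5\min(1,n^2|1-y|^2)$. It follows that $\Psi_y$ is holomorphic on $\Omega$ and
$$\|\Psi_y-\Phi_1\|^2\le C|1-y|^{3/2}.\tag{3}$$

**Passage to a strip.** Let $a=\frac2\pi\arccos\delta$. For $|\operatorname{Im}t|<a\pi/2$ put
$$W=\delta+(1-\delta)e^t,\qquad y(t)=\frac{W-1}{W+1}.$$
The condition $y(t)\in\Omega$ reads $|W+1|-|W-1|>2\delta$. With $W=X+iY$, this is the region $X>\delta\sqrt{1+Y^2/(1-\delta^2)}$. The condition holds because $X>\delta+\delta|Y|/\sqrt{1-\delta^2}$ on the strip. Also $|1-y(t)|=2/|W+1|\le Ce^{-\operatorname{Re}t}$.

**Dividing out zeros.** Let $E$ be spanned by $\Phi_1$ and the vectors $\Psi_{y(v)}$, $v\in\mathcal U$. Take a real unit vector $f\perp E$. By (3), the holomorphic function $e^{3t/4}\langle f,\Psi_{y(t)}\rangle$ is bounded by $C$ on the strip, and it vanishes on $\mathcal U$.

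Each map $t\mapsto\tanh((t-v)/(2a))$ sends the strip conformally onto the unit disc. By Schwarz's lemma, dividing by these maps preserves the bound. For real $t$ we obtain
$$\langle f,\Psi_{y(t)}\rangle^2\le C\exp\Big(-\frac{3t}2-\sum_v\omega\Big(\frac{t-v}a\Big)\Big).$$
Choose $t$ so that $W=e^u$. Then $t\in[u,u+1]$ and $y(t)=\tanh(u/2)$. Taking the supremum over $f$ and adding the truncation error finishes the proof. ∎

### B.2 Independence of points on the curve

**Lemma B.2.** *Let $n\ge2$, let $v_1,\dots,v_n\ge0$ be distinct, and put $y_i=\tanh(v_i/2)$. For all real $b_1,\dots,b_n$,*
$$\Big\|\sum_ib_i\Phi_{y_i}\Big\|^2\ge c\,n^{-7/2}\sum_ib_i^2\exp\Big(-\frac{3v_i}2-\sum_{j\ne i}\omega(v_i-v_j)\Big).$$

*Proof.* Fix $i$, and put $\Delta=(1-y_i)/n$ and $r^2=1-\Delta$. Then $s_k^2\ge c\Delta^{5/2}r^{2k}$ for all $k$. Keeping only the coordinates $s_ky^k$ of (1), we bound the left side below by
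$$c\Delta^{5/2}\sum_k\Big(\sum_jb_j(ry_j)^k\Big)^2\ge\frac{c\Delta^{5/2}\,b_i^2}{1-r^2y_i^2}\prod_{j\ne i}\Big(\frac{r(y_i-y_j)}{1-r^2y_iy_j}\Big)^2.$$
Here we used the squared distance from the sequence $((ry_i)^k)_k$ to the span of the others. It is a ratio of Gram determinants, which Cauchy's formula evaluates.

We have $1-r^2y_iy_j\le(1+1/n)(1-y_iy_j)$ and $r^{2n}\ge1/4$. Replacing $r$ by one therefore costs only a constant factor. Finally, $1-y_i\ge e^{-v_i}$ and
$$\frac{y_i-y_j}{1-y_iy_j}=\tanh\frac{v_i-v_j}2.$$
This gives the $i$-th term of the claimed sum with prefactor $cn^{-5/2}$. Average over $i$. ∎

### B.3 Smoothing by dilations

Write $\widehat\psi(\zeta)=\int\psi(t)e^{-\zeta t}dt$. For large $\Xi$, put $\Delta=\Xi^{1/4}$ and
$$\psi(t)=c_\Xi\frac{\sin\Xi t}{\pi t}e^{-\Delta^2t^2/2},\qquad Sh(s)=\int\psi(t)\,h(e^ts)\,dt,$$
where $c_\Xi\to1$ is chosen so that $\int\psi=1$. A Gaussian integral gives
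$$\widehat\psi(\zeta)=\frac{c_\Xi}{\sqrt{2\pi}\,\Delta}\int_{-\Xi}^{\Xi}e^{(\zeta-iv)^2/(2\Delta^2)}dv.\tag{4}$$

**Lemma B.3.** *As $\Xi\to\infty$, uniformly over even Lipschitz functions $h$,*
$$\|h-Sh\|\le\Xi^{-1}\big(\|Zh'(Z)\|+o(1)\operatorname{Lip}(h)\big).$$

*Proof.* Put $G(t)=h(e^t)$ and $\chi(r)=\operatorname{sgn}(r)\int_{|r|}^\infty\psi$. Then $G-\psi*G=\chi*G'$.

By (4), $\widehat\psi(iv)\in[0,1]$, and its derivative is $O(e^{-\sqrt\Xi/2})$ on $|v|\le\Xi-\sqrt\Xi$. Hence, for all $v$,
$$|\widehat\chi(iv)|=\frac{|1-\widehat\psi(iv)|}{|v|}\le\frac{1+o(1)}\Xi.$$
The second mean value theorem also gives $|r\chi(r)|\le C\Xi^{-1}e^{-\Delta^2r^2/2}$.

Let $m(t)^2$ be the density of $\log|Z|$, so that $\|h-Sh\|=\|m\,(\chi*G')\|_{L^2(dt)}$. By Plancherel,
$$\|\chi*(mG')\|_{L^2(dt)}\le(1+o(1))\,\Xi^{-1}\|Zh'(Z)\|.$$
The difference between $m\,(\chi*G')$ and $\chi*(mG')$ is $\int\chi(r)[m(t)-m(t-r)]G'(t-r)\,dr$. Since $|G'(t)|\le\operatorname{Lip}(h)e^t$, Minkowski's inequality bounds its $L^2(dt)$ norm by
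$$\operatorname{Lip}(h)\,\|e^tm'\|_{L^2(dt)}\int|r\chi(r)|e^{|r|}dr\le\frac{C\operatorname{Lip}(h)}{\Xi\Delta}.\qquad∎$$

## C Proofs of the main results

### C.1 Proof of Proposition 3.3

Fix $\theta\in(0,1/2]$, and an integer $K$ that is large in terms of $\theta$. Placing $n_i$ nodes in cell $i$ means using the points $i+j/n_i$ for $0\le j<n_i$.

**Part (a).** Extend $P$ continuously by constants outside $[0,\ell]$. Form $\mathcal U$ by placing $\lceil\pi^{-2}(P(i)+\theta H)\rceil$ nodes in each cell $-K\le i\le\ell+K+2$. Then
$$|\mathcal U|\le\pi^{-2}\int_0^\ell P+\theta H\ell+o(H\ell).$$

Let $u\in[0,\ell]$ and $t\in[u,u+1]$. Within distance $K$ of $t$, the gaps between nodes are at most $h=\pi^2/(P(u)+\theta H-2K-4)$. Since $\omega$ is monotone, $h\to0$ and $a\to1$, for large $d$ we have
$$\sum_{v\in\mathcal U}\omega\Big(\frac{t-v}a\Big)\ge\frac2h\int_h^K\omega(r/a)\,dr\ge P(u)+\frac{\theta H}2.$$
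For $u>\ell$ we use only $\omega\ge0$. Lemma B.1 and the two hypotheses now give
$$\sum_{j>|\mathcal U|+1}\lambda_j(M)\le2\int\operatorname{dist}(\Phi_y,E)^2d\nu\le Ce^{-H-\theta H/2+o(H)}+Ce^{-2H}\le e^{-H}.$$
Thus $\mathcal N_\mu(H)\le|\mathcal U|+2$. Letting $\theta\to0$ proves (a).

The choice
$$\ell=4H/3,\qquad P(u)=(H-3u/2)_+\tag{5}$$
satisfies the hypotheses for every $\nu$. With $\theta=1/2$, the argument above shows that every weight law satisfies, for large $d$,
$$\sum_{j>H^2}\lambda_j(M)\le e^{-H}.\tag{6}$$

**Part (b).** Form $\mathcal U$ by placing $n_i=\lfloor\pi^{-2}(P(i)-\theta H)_+\rfloor$ nodes in each cell $0\le i\le\ell-1$. Their number $n$ satisfies
$$\pi^{-2}\int_0^\ell P-\theta H\ell-o(H\ell)\le n\le H\ell,$$
and we may assume $n\ge2$.

All gaps are at least $1/H$. Within $K$ cells of cell $i$, they are at least $1/(n_i+K+1)$. For a node $v$ in cell $i$, monotonicity of $\omega$ gives
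$$\sum_{v'\ne v}\omega(v-v')\le\pi^2(n_i+K+1)+2H\int_{K-1}^\infty\omega\le P(v)-\frac{\theta H}2.$$

For $0<r<1/H$, define
$$M_r=\sum_{v\in\mathcal U+r}p(v)\,\Phi_{\tanh(v/2)}\otimes\Phi_{\tanh(v/2)}.$$
Translation preserves the distances between nodes. Lemma B.2 and the hypothesis therefore give $\lambda_n(M_r)\ge e^{-H+\theta H/3}$ for large $d$. The intervals $(v,v+1/H)$ are disjoint, so $M\succeq\int_0^{1/H}M_r\,dr$.

For a positive operator, $\sum_{j\ge n}\lambda_j$ is the minimum trace of a compression to a subspace of codimension $n-1$. This sum is thus monotone and superadditive. Combining this with (6),
$$H^2\lambda_n(M)+e^{-H}\ge\sum_{j\ge n}\lambda_j(M)\ge H^{-1}e^{-H+\theta H/3}.$$
Hence $\lambda_n(M)>e^{-H}$ for large $d$. Let $\theta\to0$. ∎

### C.2 Proof of Theorems 3.1 and 3.2

The upper bound in Theorem 3.1 is Proposition 3.3(a) with the choice (5), for which $\int P=H^2/3$. The lower bound is the case $\gamma=1$ of Theorem 3.2.

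To prove Theorem 3.2, rescale so that $A=1$. Then $\mathbb E\|z\|^2\le2$, and $z_1=w_1/\sqrt d+\sqrt\gamma\,\xi$ is independent of $z_\perp$. Let $0<u\le H$. Restricting to $|w_1|\le\sqrt d$ shows that the density of $z_1$ on $|s|\le2e^{u/2}$ is at least $c\gamma e^{-3u/2}H^{-2}$.

With probability at least one half, $r=\|z_\perp\|$ lies in $[1/2,2]$. Given such an $r$, scale $u$ corresponds to $|z_1|=r\sqrt{(e^u-1)/2}$. At this point $\|z\|^2\ge ce^u$ and $d|z_1|/du\ge ce^{u/2}$. Therefore
$$p(u)\ge c\gamma H^{-2}\qquad(0<u\le H).$$
Put $H'=H-\log(1/\gamma)$. Apply Proposition 3.3(b) with $\ell=2H'/3$ and $P(u)=H'-3u/2$. Along a subsequence on which $H'$ is bounded, the claim is trivial. ∎

### C.3 Proof of Theorem 4.1

We use (2) with $D=d$. For every $\ell>0$,
$$\int_0^\ell e^{-3u/2}d\nu\le C(1+\ell)(1+\kappa)^{-3/2}.\tag{7}$$
This follows from (2) when $\kappa\ge1$, and it is trivial otherwise.

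Let $K=e^{18}$. The bounds $\mathbb P(|Z|>t)\le e^{-t^2/2}$ and $H\le d$ give
$$\mathbb P(Q>KH/d)\le(1+KH/d)^{-(d-1)/2}\le(1+K)^{-H/3}.$$
Since $\mathbb E\|z\|^4\le3(\mathbb E\|z\|^2)^2$, Cauchy–Schwarz yields
$$\nu(u>\ell_0)\le e^{-2H},\qquad\ell_0:=\log(1+2K\kappa H).\tag{8}$$

**(i)** Take $P\equiv H-\frac32\log(1+\kappa)$, and note that $\ell_0\sim\log(\kappa H)$. By (7) and (8), Proposition 3.3(a) applies with $\ell=\ell_0$.

For the lower bound take $\ell=\ell_0-\sqrt{\ell_0}$. On $[0,\ell]$ we have $(e^u-1)/\kappa=o(H)$, so the last factor of (2) is $e^{-o(H)}$. The first factor is at least $(1+\kappa)^{-3/2}$. Hence Proposition 3.3(b) applies.

**(ii)** Apply Proposition 3.3(a) with $P\equiv H$ and $\ell=\max(\ell_0,\log H)\sim\log H$.

**(iii)** The range $\kappa\le1$ gives $o(H^2)$ by (ii). So does the range $\frac32\log(1+\kappa)>H$, by (7) and Proposition 3.3(a) with $P\equiv0$ and $\ell=4H/3$. In the remaining range, (i) gives
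$$\pi^2\mathcal N_\mu(H)=\big(H-\tfrac32\log\kappa\big)\log\kappa+o(H^2).$$
The main term has maximum $H^2/6$, at $\log\kappa=H/3$. ∎

### C.4 Proof of Theorem 4.2

**Upper bound.** Normalize $\mathbb E\|z\|^2=1$ and write $\mathbb E\|z_\perp\|^2=e^{-b}$ with $b\in[0,\infty]$. Take $\ell=4H/3$ and
$$P(u)=\big(H-\tfrac32b-2(u-b)_+\big)_+.$$
The second hypothesis of Proposition 3.3(a) is automatic. For the first we use
$$\|z\|^2/\|z_\perp\|^2\le e^u\le2\|z\|^2/\|z_\perp\|^2.$$
If $b>H$, then $P\equiv0$ and $\int e^{-u}d\nu\le e^{-b}$ suffices. Suppose now that $b\le H$.

Every nonzero centered Gaussian vector $X$ satisfies
$$\mathbb E\|X\|^r\le C_r(\mathbb E\|X\|^2)^{r/2}\qquad(r>-1).$$
This follows from Jensen's inequality, because $\|X\|^2/\mathbb E\|X\|^2$ is a convex combination of squared standard normals. For fixed $q\in(0,1)$, Hölder's inequality then gives
$$\int e^{-3qu/2}d\nu\le\mathbb E\big[\|z\|^{2-3q}\|z_\perp\|^{3q}\big]\le C_qe^{-3qb/2},$$
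$$\int e^{qu/2}d\nu\le2\,\mathbb E\big[\|z\|^{2+q}\|z_\perp\|^{-q}\big]\le C_qe^{qb/2}.$$
Thus $\int e^{qV}d\nu\le C_q$, where $V(u)=\max\{\frac32(b-u),\frac12(u-b)\}$.

On $[0,\ell]$ we have $V\le3H/2$. Letting $q\to1$ therefore shows that $\int_{[0,\ell]}e^Vd\nu\le e^{o(H)}$. Since $-3u/2-P(u)\le V(u)-H$, the first hypothesis holds. With $h=(H-3b/2)_+$ we obtain
$$\pi^2\mathcal N_\mu(H)\le hb+h^2/4+o(H^2).$$
The main term has maximum $4H^2/15$, at $b=2H/15$ and $h=4H/5$.

**Lower bound.** Keep these values of $b$ and $h$. Take the law of Appendix A.2 with $D=2$ and $\kappa=e^b$. By (2),
$$e^{-3u/2}p(u)\ge c\,e^{-3b/2-2(u-b)_+}.$$
Proposition 3.3(b) applies with the same $P$ and with $\ell=b+h/2$. ∎

### C.5 Proof of Theorem 5.1

**Part (a).** Put $\Xi=\frac4\pi(\log R+3\log\log R)$ and
$$h(s)=\sqrt2\,|s|\,e^{-s^2/\Xi}\cos(\Xi\log|s|).$$
Then $|h|\le\sqrt\Xi$ and $|h'|\le\sqrt2(\Xi+1)$. By dominated convergence and the Riemann–Lebesgue lemma, $\|h\|\to1$ and $\|Zh'(Z)\|\sim\Xi$. Hence $g=h/\|Zh'(Z)\|$ belongs to $\mathcal G$ for large $R$, and $\langle g,h\rangle\sim1/\Xi$.

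Let $z$ be a unit vector. Compute $\mathbb E[h(x_1)\sigma(\langle z,x\rangle)]$ in polar coordinates $(r,\phi)$ on a plane containing $w^*$ and $z$, writing the cosine as $\operatorname{Re}|x_1|^{i\Xi}$. The angular factor is bounded. The radial integral is a Gamma integral, and Stirling's formula gives
$$\Big|\int_0^\infty r^{3+i\Xi}e^{-(1/2+\cos^2\phi/\Xi)r^2}dr\Big|\le2|\Gamma(2+i\Xi/2)|\le C\,\Xi^{3/2}e^{-\pi\Xi/4}.$$
If $\|f\|_{\mathcal B}\le R$, it follows that $|\langle f,h\rangle|=O(\Xi^{-3/2})$. Therefore
$$\|f-g\|\ge\frac{\langle g-f,h\rangle}{\|h\|}\ge\frac{1-o(1)}\Xi.$$

**Part (b).** Fix $\varepsilon\in(0,1)$ and $k\ge1+4/\theta$. Put $\Xi=(1-\varepsilon)(4-3\theta)\pi^{-1}\log R$. For $g\in\mathcal G$ let
$$\bar g(s)=g\big(\max(|s|,\Xi^{-2})\big)\,\min\big(1,(2-|s|/\Xi)_+\big).$$
This function is $2L$-Lipschitz, and its derivative is supported in $\Xi^{-2}\le|s|\le2\Xi$. Also $\|\bar g-g\|=O(\Xi^{-2})$ and $\|Z\bar g'(Z)\|\le1+o(1)$. All estimates below are uniform in $g$.

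*Representation.* Let $\varrho=\|x_\perp\|/\sqrt{d-1}$ and $V=\sqrt{d-1}\,U$ be independent, so that $\varrho V$ is standard normal. For $s\ge0$ put
$$F(s)=\mathbb E|s+V|-s=\mathbb E(|V|-s)_+.$$
For $\operatorname{Re}\zeta>0$, its Mellin transform is $\int_0^\infty s^{\zeta-1}F(s)\,ds=\mathbb E|V|^{\zeta+1}/(\zeta(\zeta+1))$. Define a real function $a(t)$ by
$$\widehat a(\zeta)=-(\zeta+1)\,\widehat\psi(\zeta)\,\frac{\sqrt\pi\;\mathbb E\varrho^{\zeta+1}}{2^{(\zeta+1)/2}\,\Gamma(1+\zeta/2)}\int_0^\infty s^\zeta\bar g'(s)\,ds.$$
The fraction equals $1/\mathbb E|V|^{\zeta+1}$ when $\operatorname{Re}\zeta>0$.

For large $d$, the right side is holomorphic on $|\operatorname{Re}\zeta|\le k$. On this strip the fraction is at most $C_k(1+|\zeta|)^{C_k}e^{\pi|\operatorname{Im}\zeta|/4}$ in modulus, and the last integral is at most $\Xi^{C_k}$. By (4),
$$|\widehat\psi(\zeta)|\le C_ke^{-(|\operatorname{Im}\zeta|-\Xi)_+^2/(2\sqrt\Xi)}.$$
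Inverting along $\operatorname{Re}\zeta=\pm k$ gives
$$|a(t)|\le e^{\pi\Xi/4+o(\Xi)}e^{-k|t|}.\tag{9}$$

Comparing Mellin transforms on $\operatorname{Re}\zeta=1$ shows that $\int a(t)F(e^ts)\,dt=S\bar g(s)$. Moreover $\int a(t)e^tdt=\widehat a(-1)=0$. Thus, with $v$ uniform on the unit sphere orthogonal to $w^*$,
$$f_\infty(x):=\int a(t)\,\mathbb E_v\big|e^tx_1+\langle v,x_\perp\rangle\big|\,dt=\varrho\,(S\bar g)(x_1/\varrho).$$

*Error.* Given $\varrho$, we have $f_\infty=Sg_\varrho(x_1)$, where $g_\varrho(s)=\varrho\,\bar g(s/\varrho)$ is $2L$-Lipschitz. Lemma B.3 gives
$$\|f_\infty-g_\varrho(x_1)\|\le\Xi^{-1}\big(\|x_1\bar g'(x_1/\varrho)\|+o(1)\big).$$
Let $\varphi$ be the normal density. The probability densities $s^2\,\mathbb E[\varrho^3\varphi(\varrho s)]$ converge to $s^2\varphi(s)$ in $L^1$, by Scheffé's lemma. Hence $\|x_1\bar g'(x_1/\varrho)\|\le1+o(1)$.

Also $|g_\varrho(x_1)-\bar g(x_1)|\le L(1+2|x_1|)|\varrho-1|$, which has norm $O(d^{-1/2})=o(1/\Xi)$. Altogether,
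$$\|f_\infty-g(x_1)\|\le(1+o(1))/\Xi.$$
Let $f$ be the part of the integral defining $f_\infty$ that comes from $t\le\frac12\log\kappa$. By (9),
$$\|f-f_\infty\|\le CR\,\kappa^{-(k-1)/2}\le C/R.$$

*Norm.* Put $t(z)=\log(|z_1|/\|z_\perp\|)$, so that $e^u=1+2e^{2t}$. By (2), the density of $t(z)$ under $\|z\|^2d\mu$ satisfies
$$\tilde p(t)\ge c\,\kappa^{-3/2}e^t(1+e^{2t})\qquad\big(t\le\tfrac12\log\kappa\big).$$
By the symmetries of $\mu$, we have $f=\mathbb E[c(z)\sigma(\langle z,\cdot\rangle)]$ with
$$c(z)=2\|z\|\sqrt{1+e^{2t}}\;\frac{a(t)}{\tilde p(t)}\;\mathbf 1\{t\le\tfrac12\log\kappa\}.$$
Therefore, for large $R$,
$$\|f\|_{\mathcal H_\mu}^2\le C\kappa^{3/2}\int a(t)^2e^{-t}dt\le R^{3\theta/2}e^{\pi\Xi/2+o(\Xi)}\le R^2.$$
Letting $\varepsilon\to0$ completes the proof. ∎
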